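# A short convergence proof for a modified inertial proximal gradient method with summable inertial parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kesornprom and Cholamjiak proved that an inertial Tseng-type method with adaptive stepsize converges weakly to a minimizer of $f+g$ in a real Hilbert space. They assume that $f$ is convex with Lipschitz gradient, that $g$ is proper, lower semicontinuous and convex, that a minimizer exists, and that the inertial parameters are nonnegative and summable. We give a short, self-contained proof under the same assumptions. One chain of inequalities handles the inertia, with no preliminary boundedness argument and no quasi-Fejér lemma. Monotone operator theory is not used. The same chain gives the rate $o(1/n)$ for the best objective error among the first $n$ proximal points.

**Keywords:** convex minimization; Tseng's method; summable inertia; adaptive stepsize; weak convergence

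**Mathematics Subject Classification:** 65K05, 90C25

## 1. Introduction

This paper concerns the composite problem

$$\min_{x\in H}F(x),\qquad F=f+g, \tag{1.1}$$

on a real Hilbert space $H$. The function $f:H\to\mathbb R$ is convex and has an $L$-Lipschitz gradient, and $g:H\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex. We suppose throughout that a minimizer exists.

In 2000, Tseng [14] added a second gradient evaluation to the forward-backward step. For (1.1), his forward-backward-forward method **(FBF)** reads

$$\begin{aligned} y_n&=\operatorname{prox}_{\lambda_ng}(x_n-\lambda_n\nabla f(x_n)),\\ x_{n+1}&=y_n-\lambda_n(\nabla f(y_n)-\nabla f(x_n)).\end{aligned} \tag{1.2}$$

Solodov and Svaiter [12] identified it as a case of their hybrid proximal extragradient method **(HPE)**, whose basic estimate follows from a four-point identity; see [13, Lemma 2.9]. A recent short proof for FBF without inertia is given by Le et al. [9].

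In 2018, Gibali and Thong [5] equipped Tseng-type methods with a nonincreasing stepsize that requires neither $L$ nor a linesearch. Boţ et al. [3] combined this rule with relaxation and nondecreasing inertial parameters.

In 2022, Kesornprom and Cholamjiak [8] studied the inertial modified forward-backward method **(IMFB)**. It applies (1.2), with this adaptive stepsize, at the point

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad \theta_n\ge 0. \tag{1.3}$$

Their main result [8, Theorem 3.1] states that $\{x_n\}$ converges weakly to a minimizer whenever $\sum\theta_n<\infty$.

The closest general results do not give this theorem directly, because their hypotheses involve the iterates. Svaiter [13, Theorem 3.1] allows summable errors, which here means $\sum\theta_n\|x_n-x_{n-1}\|<\infty$. Dong et al. [4, Theorem 4.7] enforce that condition for extragradient methods by rescaling $\theta_n$. Alves and Marcavillaca [1, Theorem 2.4] assume $\sum\theta_n\|x_n-x_{n-1}\|^2<\infty$. Accordingly, the proof in [8] makes two passes. It first bounds the iterates by a lemma of Hanjing and Suantai [7], and then returns to the recursion to treat the inertia as a summable error.

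Our aim is to prove the theorem in one pass. For a minimizer $z$, we follow the number

$$b_n=(1+\theta_n)\|x_n-z\|+\theta_n\|x_{n-1}-z\|,$$

which is the bound that the triangle inequality gives for $\|w_n-z\|$. For all large $n$, it satisfies

$$b_{n+1}-2\theta_{n+1}b_n\le\|x_{n+1}-z\|\le\|w_n-z\|\le b_n. \tag{1.4}$$

When $\sum\theta_n<\infty$, the outer terms show that $\{b_n\}$ converges. They then squeeze the two inner terms to the same limit, and nothing more about the inertia is needed. To our knowledge, this use of (1.4) is new. The other ingredients are known, and Remark 3.2 credits them.

## 2. Basic definitions and lemmas

A *weak cluster point* of a sequence is the weak limit of one of its subsequences. For $t>0$ and $u\in H$, the point $\operatorname{prox}_{tg}(u)$ is the unique minimizer of $tg+\frac12\|\cdot-u\|^2$.

We use only the following textbook facts [2]. A bounded sequence in $H$ has a weak cluster point, and it converges weakly if it has only one. A lower semicontinuous convex function is weakly lower semicontinuous. If $y=\operatorname{prox}_{tg}(u)$, then $g(y)<\infty$ and

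$$t\,(g(y)-g(z))\le\langle u-y,\,y-z\rangle\quad\text{for all } z\in H. \tag{2.1}$$

Convexity of $f$ gives

$$f(y)-f(z)\le\langle\nabla f(y),\,y-z\rangle\quad\text{for all } y,z\in H. \tag{2.2}$$

Expanding the squares gives the four-point identity

$$2\langle w-x,\,y-z\rangle=\|w-z\|^2-\|x-z\|^2-\|w-y\|^2+\|x-y\|^2. \tag{2.3}$$

We also need Opial's lemma, and include its usual proof.

**Lemma 2.1.** [11] *Let $S\subset H$ be nonempty. Suppose that $\{\|x_n-z\|\}$ converges for every $z\in S$ and that all weak cluster points of $\{x_n\}$ lie in $S$. Then $\{x_n\}$ converges weakly to a point of $S$.*

*Proof.* The sequence is bounded. If $p$ and $p'$ are weak cluster points, then

$$2\langle x_n,p-p'\rangle=\|x_n-p'\|^2-\|x_n-p\|^2+\|p\|^2-\|p'\|^2$$

converges. Taking the limit along the two subsequences gives $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, so $p=p'$. □

## 3. Main result

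We work under the hypotheses of [8]:

(A1) The set $\Omega=\operatorname{argmin}F$ is nonempty.

(A2) Both $f$ and $g$ are proper, lower semicontinuous and convex.

(A3) The function $f$ is differentiable on $H$, and $\nabla f$ is $L$-Lipschitz for some $L>0$.

We write $F_*=\min F$, which is finite.

**Algorithm 3.1.** *(IMFB, [8])*

**Initialization:** Choose $x_0,x_1\in H$, $\lambda_1>0$, $\delta\in(0,1)$ and numbers $\theta_n\ge0$. Repeat the following steps for $n=1,2,\dots$

**Step 1.** Extrapolate:

$$w_n=x_n+\theta_n(x_n-x_{n-1}). \tag{3.1}$$

**Step 2.** Take a proximal gradient step:

$$y_n=\operatorname{prox}_{\lambda_ng}(w_n-\lambda_n\nabla f(w_n)). \tag{3.2}$$

**Step 3.** Correct the point and update the stepsize:

$$x_{n+1}=y_n-\lambda_n(\nabla f(y_n)-\nabla f(w_n)), \tag{3.3}$$

$$\lambda_{n+1}=\begin{cases}\min\left\{\lambda_n,\dfrac{\delta\|w_n-y_n\|}{\|\nabla f(w_n)-\nabla f(y_n)\|}\right\}&\text{if }\nabla f(w_n)\ne\nabla f(y_n),\\[2mm] \lambda_n&\text{otherwise.}\end{cases} \tag{3.4}$$

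The initialization in [8] also asks for $x_0=x_1$ and $\theta_1>0$. We need neither condition.

**Remark 3.1.** The quotient in (3.4) is at least $\delta/L$. Hence the nonincreasing sequence $\{\lambda_n\}$ has a limit $\lambda\ge\min\{\lambda_1,\delta/L\}>0$, and $\lambda_n/\lambda_{n+1}\to1$. Fix $q\in(\delta,1)$. By (3.3) and (3.4), there is $N\ge 1$ such that

$$\|x_{n+1}-y_n\|\le\frac{\delta\lambda_n}{\lambda_{n+1}}\|w_n-y_n\|\le q\|w_n-y_n\|\quad\text{for all } n\ge N. \tag{3.5}$$

This includes the case $\nabla f(w_n)=\nabla f(y_n)$, in which the left side is zero. The constants $\lambda$, $q$ and $N$ stay fixed from now on.

**Lemma 3.1.** *For every $z\in\Omega$ and $n\ge N$,*

$$2\lambda\,(F(y_n)-F_*)+(1-q^2)\|w_n-y_n\|^2\le\|w_n-z\|^2-\|x_{n+1}-z\|^2. \tag{3.6}$$

*Proof.* Apply (2.1) to (3.2), and add $\lambda_n$ times (2.2) with $y=y_n$. By (3.3) and (2.3),

$$\begin{aligned}2\lambda_n(F(y_n)-F_*)&\le2\langle w_n-x_{n+1},\,y_n-z\rangle\\&=\|w_n-z\|^2-\|x_{n+1}-z\|^2-\|w_n-y_n\|^2+\|x_{n+1}-y_n\|^2.\end{aligned}$$

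Now use (3.5), together with $\lambda_n\ge\lambda$ and $F(y_n)\ge F_*$. □

**Lemma 3.2.** *If $\sum\theta_n<\infty$ and $z\in\Omega$, then $\|x_n-z\|$ and $\|w_n-z\|$ converge to the same finite limit.*

*Proof.* Put $b_n=(1+\theta_n)\|x_n-z\|+\theta_n\|x_{n-1}-z\|$. For $n\ge N$ we have

$$b_{n+1}-2\theta_{n+1}b_n\le\|x_{n+1}-z\|\le\|w_n-z\|\le b_n. \tag{3.7}$$

The last inequality is the triangle inequality for $w_n-z=(1+\theta_n)(x_n-z)-\theta_n(x_{n-1}-z)$. The middle one holds because the left side of (3.6) is nonnegative. Thus $\|x_{n+1}-z\|\le b_n$, while $\|x_n-z\|\le b_n$ by definition. The first inequality follows:

$$b_{n+1}-\|x_{n+1}-z\|=\theta_{n+1}\big(\|x_{n+1}-z\|+\|x_n-z\|\big)\le2\theta_{n+1}b_n.$$

The outer terms of (3.7) give $b_{n+1}\le(1+2\theta_{n+1})b_n\le e^{2\theta_{n+1}}b_n$. So $b_ne^{-2(\theta_1+\dots+\theta_n)}$ is nonnegative and nonincreasing for $n\ge N$. Since $\sum\theta_n<\infty$, the sequence $\{b_n\}$ has a finite limit $b$. Both ends of (3.7) tend to $b$, and therefore so do the two middle terms. □

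**Theorem 3.1.** *Assume (A1)–(A3), and let $\{x_n\}$ and $\{y_n\}$ come from Algorithm 3.1 with $\sum_{n=1}^\infty\theta_n<\infty$. Then $F(y_n)\to F_*$, and $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* Fix $z\in\Omega$. By Lemma 3.2, the right side of (3.6) tends to $0$. Hence $F(y_n)\to F_*$ and $\|w_n-y_n\|\to0$, and (3.5) gives $\|x_{n+1}-y_n\|\to0$.

Every weak cluster point $p$ of $\{x_n\}$ is therefore a weak cluster point of $\{y_n\}$. Weak lower semicontinuity yields $F(p)\le F_*$, so $p\in\Omega$. By Lemma 3.2, the distance from $x_n$ to each point of $\Omega$ converges, and Lemma 2.1 applies with $S=\Omega$. □

The proof of [8, Theorem 3.1] is now complete. Convergence rates are left for future work in [8], and the chain (3.7) also supplies one.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1,*

$$\sum_{n=1}^\infty(F(y_n)-F_*)<\infty\qquad\text{and}\qquad\min_{1\le k\le n}F(y_k)-F_*=o(1/n).$$

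*Proof.* Fix $z\in\Omega$ and let $B=\sup_nb_n<\infty$. For $n\ge N$, factor the difference of squares in (3.6) and use (3.7) to get

$$\lambda\,(F(y_n)-F_*)\le B\,(b_n-b_{n+1}+2B\theta_{n+1}).$$

The right side has bounded partial sums, and every $F(y_n)$ is finite. This proves the first claim. The second follows from

$$\frac n2\Big(\min_{1\le k\le n}F(y_k)-F_*\Big)\le\sum_{n/2<k\le n}(F(y_k)-F_*)\to0.\qquad\square$$

**Remark 3.2.** The stepsize argument of Remark 3.1 is standard; see [3, Proposition 2] and [8, Remark 3.1]. Lemma 3.1 is the HPE estimate [12, 13] with the objective error retained. Working with that error is classical for the proximal point method [6] and is also known for its relative-error versions [10]. The factor $1+2\theta_n$ already appears in the boundedness lemma of [7], and normalizing away such factors is a familiar device.

Our contribution is the choice of $b_n$ and the two-sided estimate (3.7). With it, the factor that gives only a bound in [7] gives both required limits. Table 1 shows which parts of the earlier argument are removed.

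**Table 1.** Comparison of the two proofs.

| Task | Proof in [8] | Present proof |
|---|---|---|
| $\{x_n\}$ is bounded | Two-step recursion lemma of [7] | No separate step |
| The inertial errors are summable | Deduced from boundedness | Not needed |
| The distance from $x_n$ to $z$ converges | A second sequence lemma | The chain (3.7) |
| The distances from $w_n$ and $x_n$ to $z$ are compared | Expansion of the square | The same chain |
| $w_n-x_n\to0$ and $x_{n+1}-x_n\to0$ | Further estimates | Not needed |
| Weak cluster points are minimizers | Demiclosedness of a maximal monotone graph | Weak lower semicontinuity of $F$ |
| The whole sequence converges weakly | Quasi-Fejér convergence theorem | Opial's lemma, proved above |

A proof through the general results of [1] or [13] would still have to carry out the first two tasks. It would then rely on the sequence lemmas and the maximal monotonicity used in those papers.

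## 4. Numerical example

The following exact computation shows why the index $N$ and the exponential factor are needed. Take $H=\mathbb R$, $f(x)=x^2/2$ and $g=0$, so that $\Omega=\{0\}$. Let $x_0=x_1=1$, $\lambda_1=2$, $\delta=1/2$ and $\theta_n=2^{2-n}$.

The first iteration gives $w_1=1$, $y_1=-1$ and $x_2=3$. Thus $\|x_{n+1}-z\|\le\|w_n-z\|$ fails for $n=1$ and $z=0$. This inequality appears in [8, (3.16)] with no restriction on $n$, and it should be read as holding for large $n$. The theorem is not affected.

For $n\ge2$ we have $\lambda_n=1/2$ and $x_{n+1}=\frac34w_n$, so we may take $N=2$. Then

$$w_2=5,\qquad x_3=\tfrac{15}4,\qquad b_2=7,\qquad b_3=\tfrac{57}8.$$

At $n=2$, the chain (3.7) reads $\frac18\le\frac{15}4\le5\le7$. Since $x_3>x_2$ and $b_3>b_2$, neither the distance to the solution nor $b_n$ itself has to be nonincreasing from $N$ on.

## 5. Conclusions

We have reproved the weak convergence theorem of Kesornprom and Cholamjiak under its original hypotheses, namely (A1)–(A3) and nonnegative summable inertial parameters. After the standard stepsize bound, the proof consists of the one-step estimate (3.6), the chain (3.7) and Opial's lemma. Under the same hypotheses, the best objective error among $y_1,\dots,y_n$ is $o(1/n)$. We do not claim a rate for the last iterate.
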